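# On the limits of single-level reformulations for strong-α-weak bilevel programs

Claude

*Autonomous unpublished manuscript*

**Abstract** In the strong-α-weak model of Zare, Özaltın and Prokopyev, the leader gives weight $\gamma$ to a cooperative follower and weight $1-\gamma$ to an α-suboptimal adversary. Their reformulation uses two systems of optimality conditions and $2N+1$ binary variables, where $N$ counts the follower's variables and constraints. We show that these systems cannot be merged, although they share one constraint matrix. For fixed $0<\gamma<1$ and $0\le\alpha<1$, a mixed-integer convex formulation of the leader's objective function, of unrestricted size, requires $(2\log_2\varphi+o(1))N\approx1.388N$ integer variables in the worst case, where $\varphi$ is the golden ratio. This bound is tight, and it is twice what suffices for the optimistic, α-pessimistic and strong-weak models. Under the Strong Exponential Time Hypothesis, $\varphi^2$ is also the optimal base of the running time for a continuous leader. For a fixed number $K$ of follower types, the coefficient of $N$ is $\theta K+O(\log K)$, where $\theta\in[0.635,0.689]$ is the growth exponent of the maximum number of Nash equilibria of nondegenerate bimatrix games. These results rest on a new construction of polytopes with common facet normals. Finally, for nonnegative leader's objective coefficients, known optimistic and α-pessimistic optima give the approximation ratio $1/(2-\gamma)$, and every larger constant ratio is NP-hard.

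**Keywords** Bilevel linear programs · Strong-weak approach · Mixed-integer formulations · Minkowski sums · Computational complexity

## 1 Introduction

In a bilevel program a *leader* commits to a decision, and a *follower* then solves an optimization problem that depends on it. The leader may not know whether the follower will help or harm her. Strong-weak models [1, 8] express this doubt by averaging the best and the worst of his optimal responses. Zare, Özaltın and Prokopyev [21] also allow a hostile follower to sacrifice part of his own objective.

We use the setting of [21], with rational data. The leader selects $x\in\mathbb X$, and the follower solves

$$\psi(x)=\max\{d_2^\top y: y\in Y(x)\},\qquad Y(x)=\{y\in\mathbb R^{n_2}_+:Ax+By\le h\},$$

where $B$ has $m_2$ rows. We call $N=m_2+n_2$ the *size* of his problem. The standing assumptions are:

- **A1:** $\mathbb X$ is nonempty and is obtained from a polytope $\widehat{\mathbb X}\subseteq\mathbb R^{n_1}_+$ by requiring some coordinates, possibly none, to be integer.
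- **A2:** For all $x\in\mathbb X$, the set $Y(x)$ is nonempty and bounded, and $d_2^\top y\ge L$ on it for a given constant $L$.

For $\alpha\in[0,1]$ let $H_\alpha(x)=\{y\in Y(x):d_2^\top y\ge\alpha\psi(x)+(1-\alpha)L\}$. The *optimistic* and *α-pessimistic* values of $x$ are

$$f(x)=c^\top x+\max_{y\in H_1(x)}d_1^\top y,\qquad f^p_\alpha(x)=c^\top x+\min_{y\in H_\alpha(x)}d_1^\top y .$$

The *strong-α-weak* problem is

$$[(\gamma,\alpha)\text{-BMIP}]\qquad\max_{x\in\mathbb X}\ \gamma f(x)+(1-\gamma)f^p_\alpha(x).$$

Its *special cases* are those with $\gamma\in\{0,1\}$ or $\alpha=1$. They comprise the optimistic, pessimistic, α-pessimistic, max–min and strong-weak problems.

We also consider a leader who distinguishes $K\ge2$ follower types. Fix rational levels $0\le\alpha_1<\dots<\alpha_{K-1}<\alpha_K=1$ and positive rational weights $\gamma_k$ with sum one. She maximizes

$$\Phi(x)=\gamma_Kf(x)+\sum_{k<K}\gamma_kf^p_{\alpha_k}(x).\tag{1}$$

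Thus $K=2$ covers every $(\gamma,\alpha)$-BMIP other than the special cases.

A *formulation with $r$ integer variables* is a convex set $\mathcal C$ such that

$$\Phi(x)=\sup\{\tau:(x,\tau,w,u)\in\mathcal C,\ u\in\mathbb Z^r\}\quad\text{for all }x\in\mathbb X.\tag{2}$$

The continuous vector $w$ may have any dimension, and the leader's own integer variables are not counted. The usual reformulation of the optimistic problem has $r=N$, and formulation (17) of [21] has $r=2N+1$.

Bilevel linear programs are strongly NP-hard [11], their decision version is in NP [6], and they remain NP-hard with one leader's variable [17]. Buchheim and Duer [7] solve the optimistic problem by $O(2^N)$ linear programs and classify its parameterized complexity. Besançon et al. [5] show that, under general conditions, a near-optimal adversary does not raise the complexity class. Zeng [22] avoids one system of optimality conditions in pessimistic models. These results might suggest that $(\gamma,\alpha)$-BMIP costs no more than its special cases. Our contributions show that it does cost more:

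- First, we study Minkowski sums of $K$ polytopes defined by the same $N$-row matrix (Sect. 2). Their maximum number of vertices is $2^{(\nu_K+o(1))N}$, and we prove that
$$\nu_2=2\log_2\varphi,\qquad \theta K\le\nu_K\le\theta K+\log_2(\mathrm eK).$$
Here $\varphi=(1+\sqrt5)/2$, and $\theta$ is the growth exponent of the maximum number of equilibria of nondegenerate bimatrix games.

- Second, we show that the worst-case number of integer variables needed in (2) is $(\nu_K+o(1))N$ for every fixed $K$ (Sect. 3). Since $\nu_2>1$, one system of $N$ complementarity conditions cannot express the strong-α-weak objective. Allowing a sufficiently small constant error lowers the coefficient by arbitrarily little.

- Third, following a question raised in [21], we ask how much optimal solutions of the special cases help (Sect. 4). For a continuous leader, they do not lower the base $\varphi^2$ of the running time, unless the Strong Exponential Time Hypothesis fails. For $c,d_1\ge0$ they give the ratio $1/(2-\gamma)$, and no larger constant in polynomial time unless P = NP.

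## 2 Minkowski sums: polytopes with common facet normals

Let $V_K(N)$ be the maximum number of vertices of $P_1+\dots+P_K$, where the $P_k=\{\lambda:G\lambda\le b^k\}$ are nonempty rational polytopes and the common matrix $G$ has at most $N$ rows.

By the Upper Bound Theorem [15], a polytope of dimension $d$ defined by $N$ inequalities has at most

$$2\max_{j\le d/2}\binom{N-j}{j}\le2\varphi^N\tag{3}$$

vertices. The inequality holds because $\sum_j\binom{N-j}{j}$ is a Fibonacci number between $\varphi^{N-1}$ and $\varphi^N$. Cartesian products give $V_K(N+N')\ge V_K(N)V_K(N')$. Hence, by Fekete's lemma,

$$\nu_K:=\lim_{N\to\infty}\frac{\log_2V_K(N)}N=\sup_N\frac{\log_2V_K(N)}N\le K\log_2\varphi.\tag{4}$$

Extremal Minkowski sums have been studied for summands with given numbers of vertices [2, 10] and, in $\mathbb R^3$, with given numbers of facets [9]. There the summands have unrelated normals. Merging their lists of normals multiplies the number of rows by $K$, which loses exactly the factor that we seek.

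### 2.1 The construction

Consider a polyhedron $S=\{\mu\in\mathbb R^p:D\mu\le a\}$ with $M$ inequalities. A set $\sigma$ of $p$ rows is a *basis* of $S$ if $D_\sigma$ is nonsingular and $D_\sigma^{-1}a_\sigma$ satisfies all other inequalities strictly.

Let $F$ be any other $M\times p$ matrix. A tuple of bases $(\sigma_1,\dots,\sigma_K)$ is *compatible* if all $F_{\sigma_k}$ are nonsingular and some *witness* $w$ satisfies $(F_{\sigma_k}^\top)^{-1}w>0$ for all $k$.

In the next lemma, $D$ determines the vertices of the summands, while the unrelated matrix $F$ determines which of their normal cones overlap.

**Lemma 1** *If $S$ is bounded and there are $W\ge1$ compatible tuples, then $\nu_K\ge(\log_2W)/M$.*

*Proof* Boundedness, bases and compatibility survive small perturbations, so we may take $D,a,F$ rational. Fix an integer $r>K$ and a small rational $\eta>0$.

For $1\le i\le r$ and $0\le l\le K$, define the label $j(i,l)$ to be the number $i+l$ if $i+l\le r$, and a new symbol $(i,l)$ otherwise. In both cases its *position* is $i+l$. Each label $j$ carries a block of variables $\lambda_j\in\mathbb R^p$. For $1\le k\le K$ put $J_k=\{j(1,k),\dots,j(r,k)\}$, and define $P_k$ by

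$$F\lambda_{j(i,0)}+\sum_{l=1}^K\eta^{l^2}D\lambda_{j(i,l)}\le\eta^{-2ki-k^2}a,\qquad i=1,\dots,r,\tag{5a}$$

$$\lambda_j=0,\qquad j\notin J_k.\tag{5b}$$

The matrix $G_0$ of (5a) does not depend on $k$.

*The summands.* Fix $k$. Substitute $\lambda_j=\eta^{-2kq}\mu_j$, where $q$ is the position of $j$, and multiply row block $i$ by $\eta^{2ki+k^2}$. The scalar coefficient of $\mu_{j(i,l)}$ becomes $\eta^{(l-k)^2}$. As $\eta\to0$, the system in the blocks $J_k$ therefore tends to

$$D\mu_{j(i,k)}\le a,\qquad i=1,\dots,r,$$

which defines $S^r$. Hence, for small $\eta$, the set $P_k$ is bounded, and every choice of one basis of $S$ per row block gives a vertex of $P_k$ at which exactly the chosen rows of (5a) are tight.

*The common matrix.* The labels $K+1,\dots,r$ belong to every $J_k$, and there are $K(K+3)/2$ other labels. For each of those add the rows $\pm\lambda_j\le\beta e$, where $e$ is the all-ones vector. Take $\beta=0$ if $j\notin J_k$, and take $\beta$ large enough to be redundant otherwise. This describes all $P_k$ by one matrix with $rM+pK(K+3)$ rows.

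*The sum.* For every $i$ choose a compatible tuple $(\sigma_1(i),\dots,\sigma_K(i))$, with witness $w_i$. For each $k$ we seek multipliers $v^k$, supported on the rows $\sigma_k(i)$ of the respective blocks, such that

$$(G_0^\top v^k)_j=w_j,\qquad j=1,\dots,r.$$

This is a square system. As $\eta\to0$, its matrix tends to the block diagonal matrix with blocks $F_{\sigma_k(i)}^\top$. Thus it has a strictly positive solution for small $\eta$. One value of $\eta$ serves all the finitely many choices.

Put $x_j=w_j$ for $j=1,\dots,r$, and $x_{(i,k)}=(G_0^\top v^k)_{(i,k)}$ for the new symbols. The symbol $(i,k)$ belongs only to $J_k$, so $x$ agrees with $G_0^\top v^k$ on $J_k$ for every $k$. By (5b), $x^\top\lambda=(v^k)^\top G_0\lambda$ on $P_k$. This function is maximized only at the vertex given by $\sigma_k(1),\dots,\sigma_k(r)$.

The sum of these $K$ vertices is therefore a vertex of $P_1+\dots+P_K$. A vertex of a Minkowski sum has a unique decomposition, so the $W^r$ choices give distinct vertices. Apply (4) and let $r\to\infty$. □

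Rescaling right-hand sides so that some blocks of a matrix become irrelevant is the idea behind the deformed products of Amenta and Ziegler [3] and Sanyal and Ziegler [16]. The new feature of (5) is that one matrix carries $K$ product structures, together with a separate structure that controls their overlap.

To illustrate, let $D=(1,-1)^\top$ and $a=F=(1,1)^\top$. Then all tuples are compatible, and (5) gives $K$ combinatorial $r$-cubes whose sum has $2^{Kr}$ vertices. This already proves $\nu_K\ge K/2$.

### 2.2 Two summands

We use Wendel's theorem [20]: $n$ independent standard Gaussian vectors in $\mathbb R^d$ lie in a common linear half-space with probability $2^{1-n}\sum_{i<d}\binom{n-1}{i}$. For $n=2d$ this equals $1/2$.

**Proposition 1** $\nu_2=2\log_2\varphi$.

*Proof* The polar of the cyclic $2j$-polytope with $M$ vertices is simple and has $\frac M{M-j}\binom{M-j}j$ vertices. For large $M$, a suitable $p=2j$ thus gives a polytope $S$ with $M$ inequalities and $V\ge\varphi^{M-1}/M$ bases.

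Let $F$ have independent standard Gaussian rows $F_i$. Almost surely all its $p\times p$ submatrices are nonsingular, and then every pair $(\sigma,\sigma)$ is compatible.

Let $\sigma\ne\sigma'$ be bases, and put $I=\sigma\cap\sigma'$ and $d=p-|I|$. Project the vectors $F_i$ for $i\in\sigma\setminus I$, and $-F_i$ for $i\in\sigma'\setminus I$, onto the orthogonal complement of the rows in $I$. Conditionally on those rows, we obtain $2d$ independent standard Gaussian vectors in dimension $d$.

With probability $1/2$ they lie in no half-space, and so some strictly positive combination of them vanishes. In that case

$$\sum_{i\in\sigma\setminus I}v_iF_i-\sum_{i\in\sigma'\setminus I}v_i'F_i=\sum_{i\in I}z_iF_i$$

with positive $v_i,v_i'$ and real $z_i$. For $i\in I$ write $z_i=v'_i-v_i$ with $v_i,v_i'>0$. Then $\sum_{\sigma}v_iF_i=\sum_{\sigma'}v'_iF_i$ is a witness for $(\sigma,\sigma')$.

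Taking expectations, some $F$ has at least $V^2/2$ compatible pairs. Lemma 1 gives $\nu_2\ge(2\log_2V-1)/M$. Let $M\to\infty$ and compare with (4). □

### 2.3 Many summands

A bimatrix game is *nondegenerate* if no mixed strategy has more pure best responses than the size of its support. Generic games have this property. Let $E(N)$ be the maximum number of Nash equilibria of a nondegenerate game with at most $N$ pure strategies in total, and put

$$\theta=\limsup_{N\to\infty}\frac{\log_2E(N)}N.$$

For $p\times q$ payoff matrices $U_1,U_2$, consider

$$S=\{\mu:\mu\ge0,\ U_2^\top\mu\le e\},\qquad T=\{\pi:U_1\pi\le e,\ \pi\ge0\},\tag{6}$$

with the inequalities numbered in the displayed order. A basis of $S$ is *complementary* if its complement is a basis of $T$. In a nondegenerate game with positive payoffs, $S$ and $T$ are bounded, and distinct equilibria give distinct complementary bases [19].

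Von Stengel [19] constructed nondegenerate $d\times d$ games, for even $d$, with $\Omega((1+\sqrt2)^d/\sqrt d)$ equilibria. For an upper bound, apply (3) to the polytope of smaller dimension in (6), as in Keiding [13]. For $j\le N/4$ we have $\binom{N-j}j\le(3/2)^{N-j}2^j\le(27/4)^{N/4}$. Hence

$$0.635<\tfrac12\log_2(1+\sqrt2)\le\theta\le\tfrac14\log_2\tfrac{27}4<0.689.\tag{7}$$

**Lemma 2** *Any polyhedra $S\subseteq\mathbb R^p$ and $T\subseteq\mathbb R^q$, each given by $p+q$ numbered inequalities, have at most $E(p+q)+1$ complementary bases.*

*Proof* This is the standard converse of the above correspondence, cf. [19]. Fix a complementary basis $\sigma_0$. Use the slacks of $\sigma_0$ as coordinates for $S$, and the slacks of its complement as coordinates for $T$. After renumbering and scaling the rows we obtain the form (6).

A small perturbation makes the game nondegenerate and preserves all bases. Every complementary basis $\sigma\ne\sigma_0$ gives nonzero $\mu,\pi$ such that $\mu_i>0$ implies $(U_1\pi)_i=1$, and $\pi_j>0$ implies $(U_2^\top\mu)_j=1$. Their normalizations form an equilibrium whose supports determine $\sigma$. □

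**Proposition 2** *For every $K\ge2$, we have $\theta K\le\nu_K\le\theta K+\log_2(\mathrm eK)$.*

*Proof* For the lower bound, take a game attaining $E(N)$ and shift its payoffs to be positive. Let $S$ be as in (6), and let $F^\top=[\,I\ \ U_1]$.

For a complementary basis $\sigma$, the slack vector $v=(e-U_1\pi,\pi)$ is positive exactly on $\sigma$. It is the unique solution of $F^\top v=e$ that vanishes outside $\sigma$. Thus every tuple of complementary bases is compatible, with witness $e$. Lemma 1 gives $\nu_K\ge K\log_2E(N)/N$ for all $N$.

For the upper bound, let $G$ be an $N\times m$ matrix. Increase the vectors $b^k$ slightly and generically, so that every vertex of every $P_k$ comes from a basis. The number of vertices of the sum does not decrease, because it is lower semicontinuous in the Hausdorff metric.

Each vertex of the sum now determines a distinct basis $\sigma=\sigma_1\sqcup\dots\sqcup\sigma_K$ of $P_1\times\dots\times P_K$. The open normal cones of its components intersect. Therefore the space

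$$Z=\{(v^1,\dots,v^K):G^\top v^1=\dots=G^\top v^K\}\subseteq\mathbb R^{KN}$$

contains a nonnegative vector with support exactly $\sigma$.

The dimension of $Z$ is $q+m$, where $q=K(N-m)$. Its projection onto the $q$ coordinates outside $\sigma$ is surjective, since all $G_{\sigma_k}$ are nonsingular. Hence every nearby subspace of the same dimension also contains a nonnegative vector with support $\sigma$. We may thus assume that any $q+m$ coordinates are linearly independent on $Z$.

Choose an extreme ray of the cone $\{v\in Z:v\ge0,\ v=0\text{ outside }\sigma\}$. It has exactly $q+m-1$ zero coordinates, namely those outside $\sigma$ and a set $I\subset\sigma$ of size $m-1$. Consider

- the face of $P_1\times\dots\times P_K$ on which $I$ is tight, and
- the polytope $\{v\in Z:v\ge0,\ v_I=0,\ e^\top v=1\}$.

Their dimensions are $Km-m+1$ and $q$. Within its affine hull, each is given by the $KN-m+1$ inequalities outside $I$, and $\sigma\setminus I$ is a complementary basis for this pair. Summing the bound of Lemma 2 over $I$ gives

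$$V_K(N)\le\binom{KN}{N}\bigl(E(KN)+1\bigr)\le(\mathrm eK)^N\bigl(E(KN)+1\bigr).$$

Take logarithms, divide by $N$ and let $N\to\infty$. □

**Remark 1** Since $\log_2\varphi>0.694$, bound (7) gives $\nu_K<K\log_2\varphi$ for all large $K$. The product bound in (4) is thus sharp for two summands but not for many.

## 3 Single-level reformulations: the number of integer variables

We first turn a Minkowski sum into a bilevel program. Let $P_k=\{\lambda\in\mathbb R^m:G\lambda\le b^k\}$ be as in Sect. 2, where $G$ has $N$ rows. Define

$$g_k(x)=\max_{\lambda\in P_k}x^\top\lambda=\min\{(b^k)^\top v:G^\top v=x,\ v\ge0\},\qquad g=\sum_k\gamma_kg_k.$$

Let $\mathbb X=[-1,1]^m$; a translation puts this box in the form required by A1.

Choose $R$, by Cramer's rule, so that $e^\top v\le R$ for all basic solutions and all $x\in\mathbb X$. Put $C=1+R\max_k\|b^k\|_\infty$. Let $\Delta$ be the smallest gap between the levels $\alpha_k$, and put $\Lambda=2C/\Delta^2$. For small $\varepsilon>0$, the follower maximizes $t$ subject to

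$$G^\top v=x,\quad v\ge0,\quad e^\top v\le R,\quad s\in\mathbb R^K_+,\quad e^\top s=1,\quad0\le z\le2C,\tag{8a}$$

$$z\ge C+(b^k)^\top v-2C(1-s_k),\qquad k<K,\tag{8b}$$

$$z\le C+(b^K)^\top v+4C(1-s_K),\tag{8c}$$

$$0\le t\le\textstyle\sum_k\alpha_ks_k+\varepsilon\bigl(C-(b^K)^\top v\bigr).\tag{8d}$$

The leader receives $z+\Lambda\sum_k\alpha_k^2s_k$, and $L=0$.

Use the equations to eliminate $s_K$ and $m$ components of $v$. Up to an additive constant in the leader's objective, the result has the form of Sect. 1. Its size equals the number of inequalities in (8), which is $N+2K+5$.

**Lemma 3** *For every rational $\rho>0$, one can compute $\varepsilon$ and a constant $a_0$ in polynomial time such that (8) satisfies $|\Phi(x)-a_0-g(x)|\le\rho$ on $\mathbb X$.*

*Proof* The follower's optimal solutions have $s_K=1$ and $(b^K)^\top v=g_K(x)$, with $z$ anywhere in $[0,C+g_K(x)]$. Hence

$$1\le\psi(x)\le1+2C\varepsilon,\qquad f(x)=C+\Lambda+g_K(x).$$

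Fix $k<K$. By (8d), every response in $H_{\alpha_k}(x)$ has $\sum_l\alpha_ls_l\ge\alpha_k-2C\varepsilon$. Therefore

$$\sum_l\alpha_l^2s_l=\sum_l(\alpha_l-\alpha_k)^2s_l+2\alpha_k\sum_l\alpha_ls_l-\alpha_k^2\ge\Delta^2(1-s_k)+\alpha_k^2-4C\varepsilon.$$

Multiplying by $\Lambda$ and adding (8b) gives

$$f^p_{\alpha_k}(x)\ge C+\Lambda\alpha_k^2+g_k(x)-4C\Lambda\varepsilon.$$

Conversely, suppose that $\xi=2C\varepsilon/\Delta\le1/2$. Take $v$ optimal for $b^k$, and set

$$s_k=1-\xi,\qquad s_K=\xi,\qquad z=C+g_k(x),\qquad t=\alpha_k\psi(x).$$

This response satisfies (8) and belongs to $H_{\alpha_k}(x)$. It gives the leader at most $C+\Lambda\alpha_k^2+g_k(x)+\Lambda\xi$.

Both errors are at most $2\Lambda\xi$. Choose $\varepsilon$ so that this is at most $\rho$, and sum with the weights $\gamma_k$. □

Define the *gap* of two points $x,x'$ to be $\frac12g(x)+\frac12g(x')-g(\frac{x+x'}2)$. The next statement is the midpoint lemma of Lubin, Vielma and Zadik [14], with an error term.

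**Lemma 4** *Suppose that the right-hand side of (2) is within $\rho$ of $a_0+g$ on the box $\mathbb X$. If $W$ points of $\mathbb X$ have pairwise gaps greater than $2\rho$, then $r\ge\log_2W$.*

*Proof* Lift each point to an element of $\mathcal C$ with integer $u$ and with $\tau$ sufficiently close to the supremum. If $W>2^r$, two of the vectors $u$ agree modulo 2. The midpoint of their lifts lies in $\mathcal C$ and has integer $u$. Its coordinate $\tau$ exceeds $a_0+g+\rho$ at that midpoint, a contradiction. □

Let $\kappa(N)$ be the least $r$ such that every instance of (1) of size at most $N$ has a formulation with $r$ integer variables.

**Proposition 3** *For $N\ge2K+7$,*

$$\log_2V_K(N-2K-5)\le\kappa(N)\le\lceil\log_2V_K(N+2K-1)\rceil.$$

*Hence $\kappa(N)=(\nu_K+o(1))N$. The lower bound holds already when $\mathbb X$ is a box.*

*Proof* For the lower bound, take polytopes attaining $V_K(N-2K-5)$. The function $g$ is the support function of $\sum_k\gamma_kP_k$, which has the same normal fan as $\sum_kP_k$. For each vertex, choose a rational point of the box whose linear function is maximized only there. Any two of these points have a positive gap, since a zero gap requires a common maximizer. Apply Lemmas 3 and 4 with small $\rho$.

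For the upper bound, take any instance. In the variables $\mu\in\mathbb R^{m_2}$ and $\zeta\in\mathbb R^{K-1}$, define $P_k$ by

$$(e^\top\zeta)d_2-B^\top\mu\le d^{(k)},\qquad\mu\ge0,\qquad e^\top\mu\le\Theta,\qquad0\le\zeta_l\le\Theta\,\mathbf 1_{l=k}\quad(l<K).$$

Here $d^{(k)}=d_1$ for $k<K$, and $d^{(K)}=-d_2$. These are the dual feasible sets of the adversaries' and the follower's linear programs, truncated at a level $\Theta$ that retains all their vertices. They share a matrix with at most $N+2K-1$ rows.

By strong duality, for $x\in\mathbb X$ the maximum of

$$\sum_{l<K}\zeta_l\bigl(\alpha_l\psi(x)+(1-\alpha_l)L\bigr)-(h-Ax)^\top\mu\tag{9}$$

over $P_k$ equals $f^p_{\alpha_k}(x)-c^\top x$ if $k<K$, and $-\psi(x)$ if $k=K$.

For each vertex of $\sum_kP_k$, with components $(\mu^k,\zeta^k)$, consider the polytope of all $(x,y,\tau)$ such that $x\in\widehat{\mathbb X}$, $y\in Y(x)$ and

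$$d_2^\top y\ge(h-Ax)^\top\mu^K,\tag{10a}$$

$$\tau=c^\top x+\gamma_Kd_1^\top y+\sum_{k<K}\gamma_k\Bigl[\zeta^k_k\bigl(\alpha_kd_2^\top y+(1-\alpha_k)L\bigr)-(h-Ax)^\top\mu^k\Bigr].\tag{10b}$$

Let $x\in\mathbb X$. Weak duality and (10a) give $y\in H_1(x)$, and then (10b) gives $\tau\le\Phi(x)$. Equality holds for a vertex maximizing (9) and an optimistic response $y$.

Finally, use the standard logarithmic encoding of a disjunction, cf. [18]. Append distinct binary vectors $u$ to these polytopes, and let $\mathcal C$ be the convex hull of their union. A point of $\mathcal C$ with integer $u$ belongs to the polytope labeled $u$, which proves (2). □

Propositions 1–3 give the main result of this section.

**Corollary 1** *For fixed rational $0<\gamma<1$ and $0\le\alpha<1$, the $(\gamma,\alpha)$-BMIP has*

$$\kappa(N)=(2\log_2\varphi+o(1))N.$$

*For a fixed number $K$ of types, $\lim\kappa(N)/N$ lies between $\theta K$ and $\theta K+\log_2(\mathrm eK)$.*

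In the worst case, then, fewer than 31% of the binary variables in formulation (17) of [21] can be saved asymptotically. This remains true with general integer variables and arbitrarily many convex constraints.

Construction (5) uses widely separated scales, but the lower bound does not depend on requiring high precision.

**Proposition 4** *Fix the levels and weights in (1). For every $\delta>0$ there is $\varepsilon_0>0$ such that, for all large $N$, some instance of size at most $N$ requires $(\nu_K-\delta)N$ integer variables even if (2) need hold only up to the error $\varepsilon_0(\sup_{\mathbb X}\Phi-\inf_{\mathbb X}\Phi)$.*

*Proof* Fix polytopes with $N_0$ rows whose sum has $W\ge2$ vertices, where $\log_2W\ge(\nu_K-\delta/3)N_0$. Choose $W$ points as in the preceding proof. Let $\Gamma>0$ be their smallest gap, and let $\Omega=\max g-\min g$ on the box.

Replace each $P_k$ by its $n$-fold Cartesian power, so that $g$ becomes $\sum_{i\le n}g(x_i)$. For rational $0<\beta<1/2$, greedy selection gives at least

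$$W^n\Big/\sum_{i\le\beta n}\binom niW^i$$

words of length $n$ over the chosen points, any two differing in more than $\beta n$ places. For a small fixed $\beta$, this number is at least $2^{(\nu_K-2\delta/3)N_0n}$. All pairwise gaps exceed $\beta\Gamma n$.

Apply Lemma 3 with $\rho=\beta\Gamma n/4$. Then $\sup\Phi-\inf\Phi\le n(\Omega+\beta\Gamma/2)$. With $\varepsilon_0=\beta\Gamma/(4\Omega+2\beta\Gamma)$, the total error is at most $\beta\Gamma n/2$, so Lemma 4 applies. Take $n=\lfloor(N-2K-5)/N_0\rfloor$. □

## 4 Computational complexity: the model versus its special cases

The notation $O^*$ hides factors polynomial in the input length. For comparison, we first record what follows from (3) and known reformulation devices.

**Proposition 5** *Every special case of $(\gamma,\alpha)$-BMIP has a formulation with $N\log_2\varphi+O(1)$ binary variables. If $\mathbb X$ is a polytope, the special cases are solvable in time $O^*(\varphi^N)$, and the general $(\gamma,\alpha)$-BMIP in time $O^*(\varphi^{2N})$.*

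*Proof* In each special case, the pieces in the proof of Proposition 3 can be indexed by the vertices of a single polytope with $N+O(1)$ inequalities.

- If $\gamma=1$, only $P_2$ is needed.
- If $\gamma=0$, only $P_1$ is needed. Constraint (10a) can be dropped because (10b) is nondecreasing in $d_2^\top y$. This is the relaxation of Zeng [22].
- If $\alpha=1$, there is a weight $\omega$ of polynomial length, independent of $x$, such that the maximizers of $(\omega d_2-d_1)^\top y'$ over $Y(x)$ are exactly the pessimistic responses [17, Lemma 6]. One dual vertex certifies such a $y'$. The constraints $y\in Y(x)$ and $d_2^\top y\ge d_2^\top y'$ then describe $H_1(x)$.

Now (3) bounds the number of pieces. It also bounds the number of bases after a lexicographic perturbation, so the vertices can be listed in time $O^*(\varphi^N)$ [4]. Solve one linear program per vertex or, in the general case, per pair of vertices of $P_1$ and $P_2$. □

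The Strong Exponential Time Hypothesis (SETH) [12] states that for every $\delta>0$ there is a $q$ such that $q$-SAT with $n$ variables cannot be solved in time $O^*(2^{(1-\delta)n})$.

**Proposition 6** *Assume SETH, and fix the levels and weights in (1). No algorithm maximizes $\Phi$ over a polytope $\mathbb X$ in time $O^*(\beta^N)$ with $\beta<2^{\nu_K}$. For $K=2$ this excludes every $\beta<\varphi^2$, even if optimal solutions of the optimistic, pessimistic, α-pessimistic, max–min and strong-weak versions of the instance are supplied.*

*Proof* We may assume $\beta\ge1$. By (4), there are polytopes with $N_0$ rows whose sum has at least $2^\ell$ vertices, where $\ell$ is an integer with $\beta^{N_0}<2^\ell$. Choose rational points $x^\omega$ in the box, for $\omega\in\{0,1\}^\ell$, with distinct unique maximizers $\lambda^\omega$ over $\sum_k\gamma_kP_k$. There is a constant $\Gamma>0$ such that $g(x^\omega)-(x^\omega)^\top\lambda\ge\Gamma$ for every vertex $\lambda\ne\lambda^\omega$.

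Let $u$ be a probability vector. Evaluating at a vertex $\lambda$ that is optimal for $\sum_\omega u_\omega x^\omega$ shows that

$$g\Bigl(\sum_\omega u_\omega x^\omega\Bigr)-\sum_\omega u_\omega g(x^\omega)\le-\Gamma\bigl(1-\max_\omega u_\omega\bigr).\tag{11}$$

The left-hand side is zero if $u$ is a unit vector.

Take a formula with $n$ variables and exactly $q\ge2$ literals per clause, repetitions allowed. After padding, split the variables into $n/\ell$ groups of size $\ell$. The leader chooses a probability vector $u^i$ on the assignments of each group $i$. For every clause, she must make the probabilities of its literals sum to at least one. These constraints are linear, and the uniform vectors satisfy them.

Apply Lemma 3 to the $(n/\ell)$-fold Cartesian powers, with $\rho=\Gamma/(3q)$. Substitute $x_i=\sum_\omega u^i_\omega x^\omega$, and add $-\sum_{i,\omega}u^i_\omega g(x^\omega)$ to the leader's objective. Then $\Phi-a_0$ is within $\rho$ of the sum, over the groups, of the left-hand sides of (11).

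If the formula is satisfiable, this sum can be zero. Otherwise, for any feasible decision, select a most likely assignment in each group. The combined assignment violates a clause, and some literal of that clause has probability at least $1/q$. Its group has $1-\max_\omega u^i_\omega\ge1/q$, so the sum is at most $-\Gamma/q$.

The optimal value therefore decides satisfiability. As $N=N_0n/\ell+O(1)$, the running time would be $O^*(2^{(1-\delta)n})$ with $\delta>0$ independent of $q$, contradicting SETH.

For $K=2$, Proposition 5 computes the supplied solutions in time $O^*(\varphi^N)$. The same argument then applies with $\max\{\beta,\varphi\}$ in place of $\beta$. □

**Remark 2** Definition (2) asks for the right value at every $x$. Under SETH this requirement can be dropped. No polynomial-time reduction that preserves the optimal value can produce a mixed 0–1 linear program with $(\nu_K-\delta)N$ binary variables, since enumerating them would contradict Proposition 6.

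Corollaries 5–7 of [21] use a strong-α-weak optimum to approximate the special cases when $c,d_1\ge0$. We close with the exact ratio in the opposite direction.

**Proposition 7** *Fix rational $0<\gamma<1$ and $0\le\alpha\le1$, and let $c,d_1\ge0$. The better of an optimal optimistic solution $x^*$ and an optimal α-pessimistic solution $\bar x$ is a $1/(2-\gamma)$-approximate solution of $(\gamma,\alpha)$-BMIP. Achieving any larger constant ratio is NP-hard, even if $x^*$ and $\bar x$ are supplied.*

*Proof* Write $\Phi=\gamma f+(1-\gamma)f^p_\alpha$. Since $f\ge f^p_\alpha\ge0$,

$$\max\Phi\le\gamma f(x^*)+(1-\gamma)f^p_\alpha(\bar x)\le\Phi(x^*)+(1-\gamma)\Phi(\bar x),$$

which gives the ratio.

For hardness, take a VERTEX COVER instance with $n$ vertices and budget $k$, and fix an integer $M\ge2$. Let $\mathbb X=\{x\in[0,1]^n:e^\top x\le k\}$, $d_2=0$ and $L=0$. The leader receives $z$, where the follower chooses $v,z\ge0$ subject to

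$$v_i\le x_i,\qquad v_i\le1-x_i,\qquad\gamma(1-Me^\top v)\le z\le1,$$

$$z\le\gamma+(1-\gamma)(x_i+x_j)\quad\text{for every edge }ij.$$

The constraints on $v$ are the usual integrality device [11]. We obtain

$$f(x)=\gamma+(1-\gamma)\min\Bigl\{1,\min_{ij}(x_i+x_j)\Bigr\},\qquad f^p_\alpha(x)=\gamma\max\Bigl\{0,1-M\sum_i\min\{x_i,1-x_i\}\Bigr\}.$$

Thus $x^*$ is found by linear programming, and $\bar x=0$ is α-pessimistic optimal.

A cover of size at most $k$ gives $\Phi=\gamma(2-\gamma)$. Suppose that there is no such cover. If $f^p_\alpha(x)=0$, then $\Phi(x)\le\gamma$. Otherwise $x$ is within $\ell_1$-distance $1/M$ of a binary vector. That vector has at most $k$ ones, so it misses an edge $ij$. Then $x_i+x_j\le1/M$ and $\Phi(x)\le\gamma(1+1/M)$.

Any ratio above $(1+1/M)/(2-\gamma)$ therefore distinguishes the two cases, and $M$ is arbitrary. □

## 5 Concluding remarks

The two followers of the strong-α-weak model share their feasible set. Even so, their optimal bases can vary almost independently as the leader changes her decision. Compared with the bounds for the special cases, this doubles the worst-case number of integer variables and, under SETH, squares the exponential factor in the running time. With more follower types, the coefficient of $N$ continues to grow linearly in their number.

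Three questions remain open. We have not determined $\nu_K$ for any $K\ge3$; by Proposition 2, finding $\lim\nu_K/K$ is equivalent to finding $\theta$. The formulations attaining our bounds have exponentially many continuous variables and constraints, and we have not shown that polynomial-size formulations attain them. Finally, we do not know the best running time for approximation ratios strictly between $1/(2-\gamma)$ and $1$.
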